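# Regularized Online DR-Submodular Maximization under m Hard Budgets: The Optimal Regularizer Factor Is Θ(max{ρ, 1/log 2m})

Claude

*Autonomous unpublished manuscript*

## Abstract

Online decision systems often balance immediate rewards against a global criterion, such as fairness, while drawing on several limited resources. We study this problem with monotone DR-submodular rewards, convex costs and $m$ hard budgets of size $\rho T$. A known nonnegative regularizer acts on the average action. It may be concave, smooth monotone DR-submodular, or a sum of the two. An oblivious adversary chooses the rewards and costs, which are revealed after each round. The benchmark is a fixed action that respects the budgets over the whole horizon.

For one budget and a concave regularizer, Zuo, Wang and Tang obtain the fractions $\rho(1-1/e)$ of the reward and $\rho$ of the regularizer. For every $m$, we obtain $1-e^{-\rho}$ and $\Omega(\max\{\rho,1/\ln 2m\})$ with $O(\sqrt T)$ regret. Among learners making polynomially many queries, the first factor is optimal and the second is optimal up to an absolute constant. When $m\to\infty$ and $\rho\ln m\to0$, we determine the whole trade-off: at reward factor $1-e^{-a}$ with $0\le a\le\rho$, the best regularizer factor is $(1+o(1))(1-a/(2\rho))/\ln m$.

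## 1 INTRODUCTION

An advertising platform collects revenue in every round, but it also cares about the overall distribution of its advertisements. Zuo et al. [2023] model this by adding a regularizer of the average action to a sum of DR-submodular rewards. With a budget $\rho T$ and a concave regularizer, their Theorem 1 gives the factors $(\rho(1-1/e),\rho)$ for reward and regularizer, with $O(\sqrt T)$ regret. Their Theorem 2 gives the factor $\rho e^{-\rho}$ for DR-submodular regularizers and i.i.d. inputs.

All these factors vanish as the budget becomes scarce. We show that this is unavoidable for the rewards, whereas the regularizer factor is then governed by the number of resources.

### 1.1 OUR CONTRIBUTIONS

The following results hold in the model of Section 2.

- **Algorithms.** We obtain the reward factor $1-e^{-\rho}$ together with a regularizer factor $\Omega(1/\ln 2m)$ that is independent of $\rho$ and $T$. The regularizer factor is also at least $\rho$ in the concave case, and at least $\rho/(1+\rho)\ge\rho e^{-\rho}$ in general. This improves the factors in both theorems of Zuo et al., without stochastic assumptions.
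- **Optimality.** For all $\rho$ and $m$, polynomially many queries cannot improve the reward factor. They can improve the regularizer factor by at most an absolute constant.
- **The trade-off.** With many scarce resources, we find the Pareto frontier including its leading constant. In this regime, insisting on the optimal reward factor asymptotically halves the best regularizer factor.

### 1.2 RELATED WORK

**Online learning with knapsacks.** For adversarial inputs, Immorlica et al. [2019] obtain a fraction $1/O(m\log T)$ of the optimum, Kesselheim and Singla [2020] obtain $1/O(\log m\log T)$, and Castiglioni et al. [2022] obtain $\rho$. The factor $\log T$ arises from not knowing the optimal value. Fikioris and Tardos [2023] show that $\rho$ is tight and improve it for approximately stationary inputs. The benchmark in these papers may stop when its budget runs out.

Our benchmark must be feasible over the whole horizon, as in Mannor et al. [2009] and Sarkar et al. [2025]. The former attain a convex relaxation of it in finite games. The latter cover DR-submodular objectives but exceed the budget by a factor $O(\log T)$. Balseiro et al. [2021] study regularized allocation when each request is seen before acting.

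**Techniques.** Lemma 1 is a rescaled form of the boosting inequality of Zhang et al. [2022]. The curve $1-e^{-a}$ is familiar from offline bicriteria maximization; see Feldman and Kuhnle [2025]. Exponential prices come from online load balancing, and our use of them is close to Kesselheim and Singla [2020] and Sarkar et al. [2025].

Our impossibility proof combines three known devices:

- symmetry gaps [Vondrák, 2013];
- geometrically growing rewards that force a learner to save its budget [Balseiro and Gur, 2019; Fikioris and Tardos, 2023];
- random elimination of resources [Azar et al., 1995; Kesselheim and Singla, 2020].

We add two algorithmic ideas. A ramped search over regularizer levels removes the logarithmic price of an unknown optimum. A switching rule makes the rewards either consume little budget or pay for the entire regularizer.

## 2 PRELIMINARIES

### 2.1 PROBLEM FORMULATION

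A $C^1$ function $f:[0,1]^n\to\mathbb R_+$ is *monotone DR-submodular* if $\nabla f(x)\ge\nabla f(y)\ge0$ whenever $x\le y$. Such a function is concave along nonnegative directions. Hence, for all $x,y$ in the cube,

$$\langle\nabla f(x),y\rangle\ge\langle\nabla f(x),x\vee y-x\rangle\ge f(x\vee y)-f(x)\ge f(y)-f(x).\tag{1}$$

The action set $\mathcal P\subseteq[0,1]^n$ is compact and convex, contains $0$, and has diameter at most $D$. An oblivious adversary fixes monotone DR-submodular rewards $f_t$ and convex costs $c_{t,i}:\mathcal P\to[0,1]$ with $c_{t,i}(0)=0$, for $t\in[T]$ and $i\in[m]$. In round $t$ the learner plays $x_t\in\mathcal P$. It may then query values and gradients of $f_t$ and $c_{t,i}$.

The regularizer $r=r^{c}+r^{s}$ is known in advance. Here $r^c:\mathcal P\to\mathbb R_+$ is concave, and $r^s$ is monotone DR-submodular with $L$-Lipschitz gradient. Either part may vanish. All gradients, subgradients and supergradients are written $\nabla$ and have norm at most $G$.

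The learner knows $T,D,G$ and a number $R>0$ with
$$\max_{\mathcal P}r\le R\le4\max_{\mathcal P}r.$$
Such an $R$ is obtained offline by maximizing each part of $r$ within a factor $2$.

Let $B=\rho T$ with $\rho\in(0,1]$. The learner must satisfy $\sum_tc_{t,i}(x_t)\le B$ for all $i$, with probability one. Its reward is
$$\mathrm{REW}=\sum_{t=1}^Tf_t(x_t)+T\,r(\bar x),\qquad\bar x=\frac1T\sum_{t=1}^Tx_t.$$
Call $y\in\mathcal P$ *feasible* if $\sum_tc_{t,i}(y)\le B$ for all $i$, and write $F(y)=\sum_tf_t(y)$. The $(\alpha,\beta)$-regret is
$$\max_{y\text{ feasible}}\{\alpha F(y)+\beta Tr(y)\}-\mathbb E\,\mathrm{REW}.$$

**Definition 1.** Fix $\rho$ and $m$. A pair $(\alpha,\beta)\ge0$ is *attainable* if some learner makes $\mathrm{poly}(n,T)$ queries to the rewards and has $(\alpha,\beta)$-regret at most $\mathrm{poly}(n,D,G,L,R)\,T^{1-\delta}$ on all instances, for some $\delta>0$. The polynomials and $\delta$ may depend on $\rho,m,\alpha,\beta$. Let $\beta^*(a,\rho,m)$ be the supremum of the $\beta$ for which $(1-e^{-a},\beta)$ is attainable.

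### 2.2 THREE TOOLS

**Lemma 1.** Let $f$ be monotone DR-submodular, $a\in[0,1]$ and $b,y\in\mathcal P$. The vector $g=\int_0^ae^{\xi-a}\nabla f(\xi b)\,d\xi$ satisfies
$$\langle g,y-b\rangle\ge(1-e^{-a})f(y)-f(ab).$$

If $\xi\in[0,a]$ has density proportional to $e^{\xi}$, then $(1-e^{-a})\nabla f(\xi b)$ is an unbiased estimate of $g$. We call it an *$a$-boosted gradient* of $f$ at $b$. For $a=0$ it is $0$.

Put $X_t=\frac1T\sum_{s\le t}x_s$ and define the surrogate regularizer
$$r_t(x)=r^c(x)+\langle\nabla r^s(X_{t-1}),x\rangle.$$
It is concave and nonnegative on $\mathcal P$, and it is known before round $t$.

**Lemma 2.** We have $Tr(\bar x)\ge\sum_tr_t(x_t)-LD^2/2$. For all $t$ and $y\in\mathcal P$,
$$r_t(y)\ge r(y)-r^s(\bar x)\ge r(y)-r(\bar x).$$

**Lemma 3.** Let $t\le T$, and let $Q_1,\dots,Q_t\subseteq\mathcal P$ be closed convex sets containing $y$. Suppose that $e_1\in\mathcal P$, $\|g_s\|\le G'$, and $e_{s+1}=\Pi_{Q_{s+1}}\big(e_s-\frac{D}{G'\sqrt T}g_s\big)$. For all weights $0\le\omega_1\le\dots\le\omega_t$,
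$$\sum_{s\le t}\omega_s\langle g_s,e_s-y\rangle\le\omega_tDG'\sqrt T.$$

These lemmas are proved in Appendix A.

## 3 MAIN RESULT

**Theorem 1.** In the model of Section 2, let $\rho\in(0,1]$, $m\ge1$ and $a\in[0,\rho]$.

**(a)** No pair with $\alpha>1-e^{-\rho}$ is attainable.

**(b)** With absolute implied constants,
$$\beta^*(a,\rho,m)=\Theta\big(\max\{\rho,\,1/\ln 2m\}\big).$$

**(c)** If $m\to\infty$ and $\rho\ln m\to0$, then, uniformly in $a$,
$$\beta^*(a,\rho,m)=(1+o(1))\,\frac{1-a/(2\rho)}{\ln m}.$$

**(d)** If only concave regularizers are admitted and $\rho\ln m\to\infty$, then $\beta^*(a,\rho,m)=(1+o(1))\rho$.

The lower bounds on $\beta^*$ are achieved with $O(\sqrt T)$ regret and one gradient of $f_t$ per round. The impossibility statements hold already for linear costs and a linear regularizer.

Theorem 1 follows from the results of the next two sections, as shown in Appendix F.

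## 4 ALGORITHMS

Fix $\varepsilon\in(0,1/3)$ and set
$$\Lambda=\frac{\ln m+\varepsilon^{-2}\ln(2e/\varepsilon)}{1-\varepsilon},\qquad T_0=\max\Big\{\frac1\rho,\Big(\frac{2DG}{\varepsilon\rho}\Big)^2\Big\}.$$

### 4.1 TRACKING THE REGULARIZER

The best feasible value of $r$ is unknown, so we try the levels $v_k=(1-\varepsilon)^kR$ in decreasing order. The rounds spent at level $v_k$ form *epoch* $k$. Each epoch starts at a small scale and ramps up linearly. Short epochs are therefore cheap, and the total cost bound does not depend on the number of epochs.

**Algorithm 1 (level tracker).** Start with $k=t_0=0$, $\tilde e_1=0$, $W_{0,i}=0$ and $\Phi_0=m$. In round $t$:

1. Let $Q_t=\{x\in\mathcal P:r_t(x)\ge v_k\}$ and $z_t=\min\{1,(t-t_0)/(\varepsilon^2T)\}$. Let $e_t=\Pi_{Q_t}(\tilde e_t)$, or $e_t=0$ if $Q_t$ is empty. Output $(z_t,e_t)$.
2. After the costs are revealed, set
$$W_{t,i}=W_{t-1,i}+z_tc_{t,i}(e_t),\qquad w_{t,i}=e^{(1-\varepsilon)W_{t,i}/B},\qquad\Phi_t=\sum_iw_{t,i},$$
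$$\tilde e_{t+1}=e_t-\frac{D}{G\sqrt T}\sum_i\frac{w_{t,i}}{\Phi_t}\nabla c_{t,i}(e_t).$$
3. If $Q_t$ is empty or $\Phi_t>(2/\varepsilon)^{z_t}\Phi_{t_0}$, end the epoch by setting $k\leftarrow k+1$ and $t_0\leftarrow t$.

**Lemma 4.** Let $T\ge T_0$. Every run of Algorithm 1 has the following properties.

(i) $W_{T,i}\le\Lambda B$ for all $i$.

(ii) If $y$ is feasible, $v\in(0,R]$, and $r_t(y)\ge v$ for all $t$, then
$$\sum_{t=1}^T\big(v-z_tr_t(e_t)\big)_+\le2\varepsilon vT+R/\varepsilon.$$

Part (ii) bounds the sum of the positive shortfalls. It therefore remains useful when the outputs are scaled by time-varying factors.

### 4.2 ADDING THE REWARDS

A second learner pursues the rewards under its own exponential prices. While these prices are low, it has consumed little, and the unused budget is released to the tracker. If the prices become high, its surplus already covers the regularizer term. We then stop using the tracker and remove the prices.

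For $a\in[0,\rho]$, set
$$\zeta=\frac{\varepsilon\rho}{4(\Lambda+1)},\qquad\sigma=2\rho\ln\frac{4m}{\zeta},\qquad G_1=G\Big(1+\frac{2R}{\rho}\Big),$$
$$u_t=1-\frac a\rho+\frac a\rho\Big(\frac tT-\sigma\Big)_+.$$
The number $u_t\in[0,1]$ is the fraction of each budget released to the tracker by round $t$.

**Algorithm 2.** Start in the *active* state, with $b_1=0$ and $Y_{0,i}=0$. In round $t$:

1. Get $(z_t,e_t)$ from Algorithm 1. If active, play $x_t=ab_t+(u_t/\Lambda)z_te_t$. Otherwise play $x_t=ab_t$.
2. If inactive, set $\lambda_t=0$. If active, set
$$Y_{t,i}=Y_{t-1,i}+c_{t,i}(b_t),\qquad\lambda_{t,i}=\frac{\zeta RT}{2Bm}e^{Y_{t,i}/(2B)},\qquad\Psi_t=2B\|\lambda_t\|_1,$$
and become permanently inactive if $\Psi_t\ge2RT$.
3. Draw an $a$-boosted gradient $\tilde g_t$ of $f_t$ at $b_t$, and set
$$b_{t+1}=\Pi_{\mathcal P}\Big(b_t+\frac{D}{G_1\sqrt T}\Big(\tilde g_t-\sum_i\lambda_{t,i}\nabla c_{t,i}(b_t)\Big)\Big).$$

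Each round uses one reward gradient, the values and subgradients of the costs at two points, and projections onto $\mathcal P$ and $Q_t$.

**Theorem 2.** Suppose that $T\ge T_0$ and
$$\beta:=\frac{1-a/(2\rho)-\sigma-3\varepsilon}{\Lambda+1}>0.$$
Then Algorithm 2 plays in $\mathcal P$ and never exceeds a budget. For any two feasible points $y,y'$,
$$\mathbb E\,\mathrm{REW}\ge(1-e^{-a})F(y)+\beta Tr(y')-DG_1\sqrt T-\frac R\varepsilon-\frac{LD^2}{2}.$$

When $\sigma$ is large, it is enough to shrink the action set.

**Proposition 1.** Let $\omega=1$ if $r^s=0$, and $\omega=1/(1+\rho)$ otherwise. There is a learner that uses one reward gradient per round, never exceeds a budget, and satisfies, for every $y\in\mathcal P$,
$$\mathbb E\,\mathrm{REW}\ge(1-e^{-\rho})F(y)+\omega\rho\,Tr(y)-3DG\sqrt T-LD^2/2.$$

## 5 IMPOSSIBILITY RESULTS

A learner with reward factor $1-e^{-a}$ must keep about $a(T-t)$ units of every resource in reserve at time $t$. The adversary can also make it pay about $\ln m$ times as much as the benchmark. It can do so repeatedly, on fresh groups of resources. Together these facts give the following bound.

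**Theorem 3.** If $(1-e^{-a},\beta)$ is attainable for some $a\ge0$, then $a\le\rho$. Moreover, for all integers $J,k\ge1$ and all $p\in(0,1)$ with $p(1-p)^k\lfloor m/J\rfloor\ge1$,
$$\beta\le\frac1p\max\Big\{\rho J,\frac1k\Big\}\Big(1-\frac{a}{2\rho}\Big(1-\frac1J\Big)\Big).$$
This holds even if the costs and the regularizer are required to be linear with nonnegative coefficients.

## 6 CONCLUSION

Under hard adversarial budgets, the optimal reward factor depends only on the budget rate. For scarce budgets, the order of the optimal regularizer factor depends only on the number of resources. We have not optimized the absolute constants in Theorem 1(b). Our results do not give the exact trade-off for fixed $m$, or its leading constant when $\rho\ln m=\Theta(1)$.

## A PROOFS OF LEMMAS 1–3

*Proof of Lemma 1.* Let $h(\xi)=f(\xi b)$. By (1),
$$\langle g,y-b\rangle\ge\int_0^ae^{\xi-a}\big(f(y)-h(\xi)-h'(\xi)\big)d\xi=(1-e^{-a})f(y)-h(a)+e^{-a}h(0).$$
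The last term is nonnegative. ∎

*Proof of Lemma 2.* Jensen's inequality gives $Tr^c(\bar x)\ge\sum_tr^c(x_t)$. Since $\|x_t\|\le D$, smoothness gives
$$T\big(r^s(X_t)-r^s(X_{t-1})\big)\ge\langle\nabla r^s(X_{t-1}),x_t\rangle-\frac{LD^2}{2T}.$$
Summing and using $r^s(0)\ge0$ proves the first claim. The second follows from (1) and $X_{t-1}\le\bar x$. ∎

*Proof of Lemma 3.* Put $\gamma=D/(G'\sqrt T)$. Let $d_s=\|e_s-y\|^2$ for $s\le t$, and $d_{t+1}=0$. Projection onto a convex set containing $y$ does not increase the distance to $y$, so
$$\langle g_s,e_s-y\rangle\le\frac{d_s-d_{s+1}}{2\gamma}+\frac{\gamma G'^2}{2}.$$
With $\omega_0=0$, summation by parts gives
$$\sum_s\omega_s(d_s-d_{s+1})=\sum_s(\omega_s-\omega_{s-1})d_s\le\omega_tD^2.$$
The weighted sum is therefore at most $\omega_t\big(D^2/(2\gamma)+\gamma G'^2T/2\big)=\omega_tDG'\sqrt T$. ∎

## B PROOF OF LEMMA 4

*Proof.* The assumption $T\ge T_0$ gives $B\ge1$ and $DG\sqrt T\le\varepsilon B/2$.

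**Step 1: The loads.** Consider an epoch occupying rounds $t_0+1,\dots,t$. Either $t-1=t_0$, or the epoch was not ended in round $t-1$. In both cases $\Phi_{t-1}\le(2/\varepsilon)^{z_t}\Phi_{t_0}$. Since $B\ge1$, we also have $\Phi_t\le e^{z_t}\Phi_{t-1}$. Thus
$$\ln\frac{\Phi_t}{\Phi_{t_0}}\le z_t\ln\frac{2e}{\varepsilon}\le\frac{t-t_0}{\varepsilon^2T}\ln\frac{2e}{\varepsilon}.$$
Summing over epochs gives $\ln\Phi_T\le(1-\varepsilon)\Lambda$. Part (i) follows from $w_{T,i}\le\Phi_T$.

**Step 2: A correct level is never abandoned.** Consider an epoch with $v_k\le v$ that starts in round $t_0+1$. Throughout it, $y\in Q_s$, so $Q_s$ is nonempty. Let $t$ be any round of this epoch. All sums over $s$ below range over $t_0<s\le t$.

We first use convexity of the exponential. We then use convexity of the costs and Lemma 3, with the nondecreasing weights $z_s\Phi_s$:
$$\begin{aligned}\Phi_t-\Phi_{t_0}&\le\frac{1-\varepsilon}{B}\sum_sz_s\sum_iw_{s,i}c_{s,i}(e_s)\\&\le\frac{1-\varepsilon}{B}\Big(\sum_sz_s\sum_iw_{s,i}c_{s,i}(y)+z_t\Phi_tDG\sqrt T\Big).\end{aligned}$$
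We have $z_sw_{s,i}\le z_tw_{t,i}$, and $y$ is feasible. Hence the last double sum is at most $z_t\Phi_tB$, and
$$\Phi_t-\Phi_{t_0}\le(1-\varepsilon)(1+\varepsilon/2)z_t\Phi_t\le(1-\varepsilon/2)z_t\Phi_t.$$
By the weighted AM–GM inequality,
$$\Phi_{t_0}/\Phi_t\ge1-z_t+z_t\varepsilon/2\ge(\varepsilon/2)^{z_t}.$$
So the test in line 3 never ends this epoch.

**Step 3: The shortfall.** Let $k_*$ be the first index with $v_*:=v_{k_*}\le v$. Then $v_*\ge(1-\varepsilon)v$. By Step 2, only epochs $k\le k_*$ occur.

If $Q_t$ is nonempty in a round of epoch $k$, then $r_t(e_t)\ge v_k\ge v_*$. The total shortfall from $v_*$ over these rounds of the epoch is at most
$$\sum_{j\ge1}\Big(v_*-\frac{jv_k}{\varepsilon^2T}\Big)_+\le\frac{\varepsilon^2Tv_*^2}{2v_k}=\frac{\varepsilon^2Tv_*}{2}(1-\varepsilon)^{k_*-k}.$$
The sum over $k\le k_*$ is at most $\varepsilon Tv_*/2$.

At most $k_*$ rounds have $Q_t$ empty. They contribute at most $k_*(1-\varepsilon)^{k_*}R\le R/\varepsilon$. Finally, replacing $v_*$ by $v$ adds at most $\varepsilon vT$. This proves (ii). ∎

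## C PROOF OF THEOREM 2

*Proof.* Since $\beta>0$, we have $\sigma<1$, and hence $a\le\rho<1/2$. Also $\Lambda\ge2$. Thus $x_t$ is a convex combination of $b_t$, $e_t$ and $0$, and lies in $\mathcal P$.

Let $\tau$ be the last round played in the active state, and put $\Psi_0=\zeta RT$. One round multiplies $\Psi$ by at most $e^{1/2}$, and $\Psi_{\tau-1}<2RT$. Therefore $\Psi_\tau\le4RT$, which gives
$$\|\lambda_t\|_1\le2R/\rho\quad\text{for all }t,\qquad Y_{\tau,i}\le2B\ln(4m/\zeta)=\sigma T.\tag{2}$$

**Step 1: The budgets.** The sequence $u_t$ is nondecreasing, and $Y_{\tau,i}\le\tau$. By convexity of the costs, (2) and Lemma 4(i),
$$\begin{aligned}\sum_tc_{t,i}(x_t)&\le aY_{\tau,i}+a(T-\tau)+\frac{u_\tau}{\Lambda}W_{\tau,i}\\&\le a\min\{\tau,\sigma T\}+a(T-\tau)+(\rho-a)T+a(\tau-\sigma T)_+\\&=\rho T.\end{aligned}$$

**Step 2: The rewards.** Let $g_t$ be the conditional mean of $\tilde g_t$ given the past. The variable $\Xi=\sum_t\langle g_t-\tilde g_t,y-b_t\rangle$ has mean zero.

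By (2), the update directions for $b_t$ have norm at most $G_1$. Lemma 3 with unit weights, Lemma 1 and convexity of the costs give
$$\sum_tf_t(ab_t)\ge(1-e^{-a})F(y)+\sum_{t\le\tau}\langle\lambda_t,c_t(b_t)-c_t(y)\rangle-DG_1\sqrt T-\Xi.$$
By convexity of the exponential, $\langle\lambda_t,c_t(b_t)\rangle\ge\Psi_t-\Psi_{t-1}$ for $t\le\tau$. The prices are nondecreasing up to $\tau$ and $y$ is feasible, so
$$\sum_{t\le\tau}\langle\lambda_t,c_t(y)\rangle\le B\|\lambda_\tau\|_1=\Psi_\tau/2.$$
Since $x_t\ge ab_t$ and $f_t$ is monotone, we obtain
$$\mathrm{REW}\ge(1-e^{-a})F(y)+\Gamma-DG_1\sqrt T-\Xi,\qquad\Gamma:=\frac{\Psi_\tau}{2}-\zeta RT+Tr(\bar x).\tag{3}$$

**Step 3: The regularizer.** Let $y^\circ$ maximize $r$ over the feasible points, and put $r^\circ=r(y^\circ)$. Every point $\rho x$ with $x\in\mathcal P$ is feasible, and $r(\rho x)\ge\rho r(x)$. Hence $r^\circ\ge\rho R/4$, and
$$\zeta RT\le\frac{\varepsilon Tr^\circ}{\Lambda+1}.\tag{4}$$
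We claim that on every run
$$\Gamma\ge\beta Tr^\circ-R/\varepsilon-LD^2/2.\tag{5}$$

If $\Psi_\tau\ge2RT$, then $\Gamma\ge(1-\zeta)RT\ge\beta Tr^\circ$, because $\beta+\zeta\le1$.

Otherwise all $T$ rounds are active. Put $\vartheta=1-a/(2\rho)-\sigma-2\varepsilon\in(0,1)$ and $v=r^\circ-r(\bar x)$. Using $(t/T-\sigma)_+\ge t/T-\sigma$, we get
$$\sum_tu_t\ge\Big(1-\frac a{2\rho}-\sigma\Big)T.$$
Since $r_t$ is concave and nonnegative, $\Lambda r_t(x_t)\ge u_tz_tr_t(e_t)$.

If $v>0$, Lemma 2 shows that Lemma 4(ii) applies to $y^\circ$ and $v$. As $u_t\le1$, it yields
$$\Lambda\sum_tr_t(x_t)\ge v\sum_tu_t-2\varepsilon vT-R/\varepsilon\ge\vartheta vT-R/\varepsilon.$$
If $v\le0$, the final bound holds because its left side is nonnegative. In both cases, Lemma 2 gives
$$(\Lambda+1)Tr(\bar x)\ge(\Lambda+\vartheta)Tr(\bar x)\ge\vartheta Tr^\circ-R/\varepsilon-\Lambda LD^2/2.$$
Dividing by $\Lambda+1$ and using (4) proves (5).

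Substitute (5) into (3), use $r^\circ\ge r(y')$, and take expectations. ∎

## D PROOF OF PROPOSITION 1

*Proof.* Play $x_t=\rho b_t$, which costs at most $\rho$ on every resource. Update $b_t\in\mathcal P$ by projected ascent along $\tilde g_t+\omega\rho\nabla r_t(b_t)$, with step $D/(3G\sqrt T)$. Here $\tilde g_t$ is a $\rho$-boosted gradient of $f_t$ at $b_t$.

Lemmas 1 and 3, concavity of $r_t$, and the inequality $r_t(x_t)\ge\rho r_t(b_t)$ give
$$\mathbb E\sum_t\big(f_t(x_t)+\omega r_t(x_t)\big)\ge(1-e^{-\rho})F(y)+\omega\rho\,\mathbb E\sum_tr_t(y)-3DG\sqrt T.$$
Apply both parts of Lemma 2. The claim follows because $\omega r(\bar x)+\omega\rho\,r^s(\bar x)\le r(\bar x)$. ∎

## E PROOF OF THEOREM 3

*Proof.* Fix a learner that attains $(1-e^{-a},\beta)$. In this appendix $\varepsilon\in(0,1/4)$ is a small constant and $N$ is a large integer. We let $N\to\infty$ first and $\varepsilon\to0$ afterwards.

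**Step 1: A reward that hides its maximizer.** Let $q=\lceil2(1+\ln(1/\varepsilon))/\varepsilon\rceil$. For $x\in[0,1]^{N\times q}$ and $A\in[q]^N$, put
$$s(x)=\frac1N\sum_{i,j}x_{ij},\qquad\mu(x)=\frac1N\sum_ix_{i,A_i}.$$
Define
$$\psi(\mu)=\begin{cases}e^{-\mu},&\mu\le\varepsilon,\\e^{-\varepsilon}(1+\varepsilon-\mu),&\varepsilon\le\mu\le1,\end{cases}\qquad\chi(h)=\int_0^h\min\Big\{1,\frac{(1-\varepsilon-z)_+}{\varepsilon}\Big\}dz,$$
$$\phi_A=\chi\big(1-e^{-(s-\mu)}\psi(\mu)\big),\qquad\phi_0=\chi(1-e^{-s}).$$

The function $\psi$ is $C^1$, positive, decreasing and convex. Each partial derivative of $1-e^{-(s-\mu)}\psi(\mu)$ equals either $e^{-(s-\mu)}\psi(\mu)/N$ or $-e^{-(s-\mu)}\psi'(\mu)/N$. Both expressions are nonnegative and nonincreasing in $x$. The derivative $\chi'$ is continuous, nonnegative and nonincreasing. Thus $\phi_A$ is monotone DR-submodular, and the same holds for $\phi_0$.

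Both functions take values in $[0,1]$, and $\phi_0\le1-e^{-s}$. The indicator $\mathbf 1_A$ of the entries $(i,A_i)$ satisfies $s(\mathbf 1_A)=1$ and $\phi_A(\mathbf 1_A)\ge1-2\varepsilon$.

For fixed $x$ and uniform $A$, we claim that $\phi_A=\phi_0$ near $x$ with probability at least $1-e^{-N\varepsilon^2/2}$. If $s(x)>1+\ln(1/\varepsilon)$, both functions equal $\chi(1-\varepsilon)$ near $x$. Otherwise $\mathbb E\mu(x)=s(x)/q\le\varepsilon/2$. Hoeffding's inequality then gives $\mu(x)<\varepsilon$ with the stated probability, which proves the claim.

**Step 2: The learner must keep a reserve.** Let $K=\lceil1/\rho\rceil$. Let $\mathcal P_0=\{x^0\ge0:\|x^0\|_1\le1\}$, in a dimension that will be fixed in Step 3 independently of $N$. Take
$$\mathcal P=\mathcal P_0\times\{x\in[0,1]^{N\times q}:s(x)\le1\}^K,\qquad r(x^0,x^1,\dots,x^K)=\varepsilon^K\|x^0\|_1.$$
All instances below have $n=O(N)$ and share the parameters $D=G=\sqrt n$, $L=0$ and $R=\varepsilon^K$. Choose $T=JKkN^d$, with the integer constant $d$ so large that the learner's regret bound is $o(T)$. The number of queries is polynomial in $N$.

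Let $t_0=wT/J$ with $w\in\{0,\dots,J\}$. Consider any deterministic prefix of $t_0$ rounds in which the rewards vanish and the costs are linear functions of $x^0$. We claim that
$$\mathbb E\max_i\sum_{t\le t_0}c_{t,i}(x_t)\le\rho T-a(T-t_0)+\nu T,\tag{6}$$
where $\nu\ge0$ is independent of the prefix and tends to $0$ in our order of limits.

For $w=J$ this is the budget constraint. Otherwise, append $K$ phases of length $M=(T-t_0)/K$. Then $T/(JK)\le M\le\rho T$. In phase $j$, every resource has cost $s(x^j)$. We compare two kinds of instances.

- In the *null instance*, the reward in phase $j$ is $\varepsilon^{K-j}\phi_0(x^j)$.
- The instance $I_{j,A}$ uses $\phi_A$ in place of $\phi_0$ up to the end of phase $j$. Afterwards its rewards and costs are zero.

Let $\bar s_j$ be the expected average of $s(x_t^j)$ over phase $j$ of the null instance.

In $I_{j,A}$, the point with $x^j=\mathbf 1_A$ and all other blocks zero is feasible. Its total reward is at least $(1-2\varepsilon)\varepsilon^{K-j}M$. The earlier phases and the regularizer give the learner at most $2\varepsilon^{K-j+1}T$.

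Choose $A$ uniformly, and run the learner with the same random seed on $I_{j,A}$ and on the null instance. The points queried or played in the null run are independent of $A$. By Step 1 and a union bound, with probability $1-o(1)$ the two runs have the same actions and rewards through phase $j$.

Divide the regret guarantee by $\varepsilon^{K-j}$ and apply Jensen's inequality to $1-e^{-s}$. This gives
$$(1-e^{-a})(1-2\varepsilon)M\le M(1-e^{-\bar s_j})+2\varepsilon T+o(T).$$
Since $T/M\le JK$, we get $\bar s_j\ge a-\nu$ for every $j$.

In the null instance, the continuation consumes the same amount of every resource, with mean $M\sum_j\bar s_j$. The hard budget constraint now gives (6). The case $t_0=0$ shows that $a\le\rho$; this part needs no condition on $J,k,p$.

**Step 3: Hiding the busiest resource.** Set all rewards to zero. Split the horizon into $J$ equal windows, each consisting of $k$ equal stages. Give each window its own group of $m_0=\lfloor m/J\rfloor$ resources.

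Define $m_j=\lfloor(1-p)m_{j-1}\rfloor$. Then $m_k>(1-p)^km_0-1/p\ge0$, so $m_k\ge1$. Independently for each window, let $V_0$ be its group, and let $V_j$ be a uniform subset of $V_{j-1}$ of size $m_j$.

The coordinates of $\mathcal P_0$ are indexed by *plans*. For each window and each stage $j$, a plan specifies a subset of $[m_{j-1}]$ of size $m_{j-1}-m_j$. In every round of that stage, the plan charges
$$c=\min\{1,\rho Jk\}$$
to those resources of $V_{j-1}$ whose ranks in $V_{j-1}$ belong to its subset. It charges nothing to the other resources. Costs are extended linearly to $\mathcal P_0$.

For every outcome, some plan charges exactly $V_{j-1}\setminus V_j$ in each stage of each window. This plan charges each resource in at most one stage, for a total of at most $cT/(Jk)\le\rho T$. It is therefore feasible, and it has $r=\varepsilon^K$. The regret guarantee implies
$$\mathbb E\sum_{t=1}^T\|x_t^0\|_1\ge\beta T-o(T).\tag{7}$$

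Fix a window $w$, and let $i^*$ be uniform in its final set $V_k$. In stage $j$, the learner's actions are determined by its seed, the earlier windows, and $V_0,\dots,V_{j-1}$. Given these, $i^*$ is uniform in $V_{j-1}$. Every plan charges at least a fraction $p$ of $V_{j-1}$. So the conditional expected cost of $x_t$ on $i^*$ is at least $cp\|x_t^0\|_1$.

Apply (6) to each realization of the first $w$ windows and average. This yields
$$cp\;\mathbb E\sum_{t\text{ in window }w}\|x_t^0\|_1\le\Big(\rho-a\Big(1-\frac wJ\Big)+\nu\Big)T.$$
Sum over $w$, use (7), and pass to the limit:
$$\beta\le\frac{\rho J}{cp}\Big(1-\frac{a}{2\rho}\Big(1-\frac1J\Big)\Big).$$
Since $\rho J/c=\max\{\rho J,1/k\}$, the theorem follows. ∎

## F PROOF OF THEOREM 1

*Proof.* The condition $T\ge T_0$ in Theorem 2 does not affect attainability. For $T<T_0$, always playing $0$ has regret at most $(GD+R)T\le(GD+R)\sqrt{T_0T}$.

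**(a)** Decreasing $\alpha$ preserves attainability, so this is the first assertion of Theorem 3.

**(b)** For the lower bound it suffices to treat $a=\rho$. Proposition 1 gives $\beta^*\ge\rho/2$. Now take $\varepsilon=1/20$, so that $\Lambda=O(\ln 2m)$.

If $\sigma\le1/10$, Theorem 2 gives $\beta^*\ge1/(4(\Lambda+1))$. Otherwise
$$2\rho\ln(1/\rho)+2\rho\ln\big(320\,m(\Lambda+1)\big)>1/10.$$
One of the two terms exceeds $1/20$. Either way $\rho=\Omega(1/\ln 2m)$, and the bound $\rho/2$ suffices.

For the upper bound with $m\ge4$, apply Theorem 3 with $J=1$, $p=1/2$ and $k=\lfloor\log_2m\rfloor-1$. For $m<4$, use $\beta^*\le1$, which follows from an instance with zero rewards and costs.

**(c)** Take $\varepsilon=(\ln m)^{-1/4}$. Then $\Lambda+1=(1+o(1))\ln m$. Both $\rho\ln m$ and $\rho\ln(1/\rho)$ tend to $0$, so $\sigma\to0$. Since $1-a/(2\rho)\ge1/2$, Theorem 2 gives the lower bound uniformly in $a$.

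For the upper bound, fix $J$ and $p$, and take
$$k=\Big\lfloor\frac{\ln(p\lfloor m/J\rfloor)}{-\ln(1-p)}\Big\rfloor.$$
Eventually $k\ge1$ and $\rho Jk\le1$. Theorem 3 then gives
$$\limsup\ \sup_{0\le a\le\rho}\frac{\beta^*(a,\rho,m)\ln m}{1-a/(2\rho)}\le\frac{-\ln(1-p)}{p}\Big(1+\frac1J\Big).$$
Let $p\to0$ and $J\to\infty$.

**(d)** Proposition 1 gives $\beta^*\ge\rho$. Fix $p<1$ and take $J=1$ and $k=\lceil1/\rho\rceil$. Since $\rho\ln m\to\infty$, eventually $p(1-p)^km\ge1$. Theorem 3 then gives $\beta^*\le\rho/p$. Let $p\to1$. ∎
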